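# How many moments of a sublevel set are needed to estimate an effective dose?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the quantal response model, the Dette–Neumeyer–Pilz estimator of an effective dose is the length of the set on which a smoothed response rate does not exceed the target level. Tikhov's modifications also use the centroid of this set. We find the best rate obtainable from its first $r$ moments, the length being counted as the first. The setting is $n$ equally spaced doses, moving averages of $m$ responses ($m\to\infty$, $m=o(n)$), a sharp threshold, and curves with $\beta\ge2$ bounded derivatives and slope bounded away from zero. Optimized over $m$ and over all functions of the moments, the rate is $n^{-b/(2b+1)}$, where $b=\min(\beta,2\lceil r/2\rceil)$. Thus length and centroid cannot beat $n^{-2/5}$, while one more moment gives $n^{-4/9}$ when $\beta\ge4$. The lower bound rests on a local limit argument for power sums of indicators of overlapping windows.

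**Keywords:** quantal response, effective dose, monotone rearrangement, method of moments, minimax rate, local limit theorem.

**Mathematics Subject Classification:** 62G05, 62G08, 62G20, 62C20, 60F05.

## 1. Introduction

In the quantal response model with a fixed plan, subject $i$ receives the dose $u_i=i/n$. We observe independent binary responses $W_1,\dots,W_n$ with $\mathbf P(W_i=1)=F(u_i)$. The aim is to estimate the effective dose $x_\lambda=Q(\lambda)$, where $Q=F^{-1}$ and $0<\lambda<1$.

Let $F_{nh_r}$ be a kernel estimate of $F$, let $H_d$ be the distribution function of a second kernel, and put $\xi_i=H_d((\lambda-F_{nh_r}(u_i))/h_d)$. Dette, Neumeyer and Pilz [2] proposed the estimator $\hat x_{1,\lambda}=n^{-1}\sum\xi_i$. Tikhov [1] weights the terms by the doses and studies

$$\hat S_{2,\lambda}=\frac1n\sum_{i=1}^n2u_i\xi_i,\qquad \hat x_{2,\lambda}=\frac{\hat S_{2,\lambda}}{\hat x_{1,\lambda}},\qquad \hat x_{3,\lambda}=\sqrt{\hat S_{2,\lambda}-\text{(bias correction)}}.$$

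Theorem 4.3 of [1] asserts that $\hat x_{3,\lambda}$ reduces the limiting variance $g^2$ of $\hat x_{1,\lambda}$ to $x_\lambda g^2$. The computations in [1] do not support this. Lemma 4.5 there gives the variance $4x_\lambda^2g^2$ for $\hat S_{2,\lambda}$, and the delta method turns it back into $g^2$.

This leaves a natural question. *Can dose-weighted sums of the $\xi_i$ improve on the plain sum, and how many such sums does a given accuracy require?*

We answer it, at the level of rates, for the uniform kernel and the sharp threshold $h_d\downarrow0$. The $\xi_i$ then indicate whether a moving average of $m$ responses is at most $\lambda$. They define a set $A\subset[0,1]$, whose moments we write as

$$\hat S_l=l\int_Au^{l-1}\,du,\qquad l=1,2,\dots$$

Let $R_n(r,m)$ be the minimax error, in probability, over all functions of $\hat S_1,\dots,\hat S_r$. The curve $F$ has $\beta\ge2$ bounded derivatives and slope bounded away from zero. Put

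$$b=\min(\beta,\,2\lceil r/2\rceil). \tag{1}$$

We prove that

$$R_n(r,m)\asymp m^{-b/2}+m^{1/4}n^{-1/2}\qquad\text{if } m\to\infty,\ m=o(n^{2/3}),$$

and that wider windows, with $m=o(n)$, do not improve on $n^{-2/5}$ (Theorem 4.2). Hence the best rate is $n^{-b/(2b+1)}$.

In particular, $\hat S_2$ does not improve the rate, however it is combined with $\hat S_1$. The moment $\hat S_3$ does. For the four times differentiable curves considered in [1], three moments are necessary and sufficient for the minimax rate $n^{-4/9}$.

The reason is that for narrow windows the set $A$ has a frayed edge. Then $\hat S_l$ estimates $\mathbf EQ(\Theta)^l$, where $\Theta$ has a known beta law concentrated near $\lambda$. Each moment determines one more Taylor coefficient of $Q$, and to leading order only the even coefficients bias the estimate of $Q(\lambda)$.

Earlier work on this construction concerns the length of $A$. Its limit theory was developed in [2], [3], [4] and [5], and for flat curves in [6]. Mason and Polonik [7] found fluctuations of the order $m^{1/4}n^{-1/2}$ for the error of plug-in density level sets. The unrestricted rate $n^{-\beta/(2\beta+1)}$ is classical [8], and [9] treats kernel estimation of effective doses. We know of no earlier use of $\hat S_3,\hat S_4,\dots$ for this problem, and of no lower bound for functions of the $\hat S_l$. Our contribution is the upper bound for $r\ge3$ and the matching lower bound for every $r$.

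Several ideas are borrowed. Fitting a polynomial of a nearly normal variable by moments is Fleishman's power method [10]. Its simplest case below is Haldane's relation between mean, median and skewness [11]. Moment matching is a standard device for lower bounds; see [12] for binomial mixtures. Fourier analysis of power sums of *independent* binary variables appears in [13]. Our indicators are strongly dependent, and Lemma 4.2 deals with this by an exchange argument.

## 2. Main assumptions

The level $\lambda\in(0,1)$, the integers $r\ge1$ and $\beta\ge2$, and a number $M>1$ are fixed.

**Assumption (P).** The doses are $u_i=i/n$, $1\le i\le n$.

**Assumption (F).** The curve $F$ belongs to the class $\mathcal F_\beta$ of increasing $C^\beta$ bijections of $[0,1]$ with $M^{-1}\le F'\le M$ and $|F^{(k)}|\le M$ for $2\le k\le\beta$.

**Assumption (H).** The window size $m=2q+1$ satisfies $m\to\infty$ and $m/n\to0$.

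**Assumption (K).** For $q<i\le n-q$,

$$T_i=\sum_{|k-i|\le q}W_k,\qquad \xi_i=\mathbf 1\{T_i\le j\},\qquad j=\lfloor\lambda m\rfloor .$$

For incomplete windows we set $\xi_i=1$ if $i\le q$ and $\xi_i=0$ if $i>n-q$. The set $A$ is the union of the intervals $(u_{i-1},u_i]$ with $\xi_i=1$.

These assumptions are in force throughout. We define

$$R_n(r,m)=\inf\Big\{\rho>0:\ \inf_\Psi\sup_{F\in\mathcal F_\beta}\mathbf P_F\big(|\Psi(\hat S_1,\dots,\hat S_r)-x_\lambda|>\rho\big)\le\tfrac14\Big\},$$

where $\Psi$ ranges over all functions and may depend on $n$ and $m$.

**Remark 2.1.** Under (K) we have $\hat x_{1,\lambda}=\hat S_1$ and $\hat S_{2,\lambda}=\hat S_2+\hat S_1/n$. So $r=2$ covers $\hat x_{1,\lambda}$, $\hat x_{2,\lambda}$ and the square root of $\hat S_{2,\lambda}$, with any corrections computed from these two moments. It does not cover corrections computed from other statistics.

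**Remark 2.2.** The sharp threshold differs from the regime of [1], where $h_d$ is bounded below. With a smooth $H_d$, the exact value of a single sum can encode the multiplicities of many different counts $T_i$. A lower bound over all functions of the sums is then a different problem, which we do not treat.

We write $\mathbf D$ for the variance and put

$$h=\frac mn,\qquad s=\sqrt{\frac{\lambda(1-\lambda)}m},\qquad w=\frac sh .$$

Thus $ns=mw$ and $\sqrt{hs}\asymp m^{1/4}n^{-1/2}$. Positive constants $c,C$ depend only on $\lambda,r,\beta,M$, and inequalities are asserted for large $n$. The symbols $O_P$ and $o_P$ are uniform over $\mathcal F_\beta$. We fix an even $C^\infty$ function $\chi$ with $0\le\chi\le1$, equal to $1$ near $0$ and supported in $|y|\le\frac12\min(\lambda,1-\lambda)$.

## 3. Auxiliary results

Let $Z$ be a standard normal variable with distribution function $\Phi$ and density $\varphi$. We use two known theorems.

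**Theorem 3.1** ([14, Theorem 2.6]). *If $X_1,\dots,X_N$ are centred and $1$-dependent, and $\mathbf D\sum X_k=1$, then*
$$\sup_y\Big|\mathbf P\Big(\sum X_k\le y\Big)-\Phi(y)\Big|\le C\sum\mathbf E|X_k|^3 .$$

**Theorem 3.2** (see [15]). *If $V$ is a sum of independent Bernoulli variables, with mean $\mu$ and variance $\sigma^2>0$, then*
$$\sup_{v\in\mathbf Z}\big|\sigma\mathbf P(V=v)-\varphi((v-\mu)/\sigma)\big|\le C/\sigma .$$

Let $\Theta$ have the beta law with parameters $j+1$ and $m-j$, so that $\mathbf P(\Theta>\theta)=\mathbf P(\mathrm{Bin}(m,\theta)\le j)$. Put $Z_m=(\Theta-\lambda)/s$.

**Lemma 3.1.** *For each fixed $l$, $\mathbf EZ_m^l=\mathbf EZ^l+O(s)$. In particular, $Z_m\to Z$ in distribution.*

*Proof.* Integration by parts gives
$$\mathbf E[\Theta(1-\Theta)\phi'(\Theta)]=\mathbf E[((m+1)\Theta-j-1)\phi(\Theta)].$$
For $\phi(\theta)=((\theta-\lambda)/s)^l$ this reads

$$\Big(1+\frac{l+1}m\Big)\mathbf EZ_m^{l+1}=l\,\mathbf EZ_m^{l-1}+\frac{l(1-2\lambda)+j+1-(m+1)\lambda}{ms}\,\mathbf EZ_m^l. \tag{2}$$

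The last fraction is $O(s)$, and the claim follows by induction. □

For a polynomial $\phi$ put
$$\hat L(\phi)=\phi(0)+\int_A\phi'(u)\,du .$$
Then $\hat L(1)=1$ and $\hat L(u^l)=\hat S_l$.

**Lemma 3.2.** *Let $h\le s$ and $|x-x_\lambda|\le s$. Put*
$$\phi_l(u)=\Big(\frac{u-x}s\Big)^l,\qquad \hat\mu_l=\hat L(\phi_l),\qquad g(z)=\frac{Q(\lambda+sz)-x}s .$$
*Then, for each fixed $l$,*
$$|\mathbf E\hat\mu_l-\mathbf Eg(Z_m)^l|=O(1/w),\qquad \mathbf D\hat\mu_l=O(1/w),$$
*uniformly over $\mathcal F_\beta$. Moreover,*
$$\mathbf D\xi_i\le C\exp\big(-c(u_i-x)^2/s^2\big). \tag{3}$$

*Proof.* Since $F$ increases, $\mathbf E\xi_i$ is nonincreasing in $i$. So there is a variable $\Xi\in\{0,u_1,\dots,u_n\}$ with $\mathbf P(\Xi\ge u_i)=\mathbf E\xi_i$. Summation by parts gives $\mathbf E\hat L(\phi)=\mathbf E\phi(\Xi)$.

If $u\in(u_{i-1},u_i]$, all doses in window $i$ lie in $[u-h,u+h]$. Comparison with binomial laws yields
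$$\mathbf P(Q(\Theta)>u+h)\le\mathbf P(\Xi\ge u)\le\mathbf P(Q(\Theta)>u-h).$$
These inequalities also hold for the incomplete windows. The quantile coupling therefore has $|\Xi-Q(\Theta)|\le h$. Since $|g(z)|\le1+M|z|$, Lemma 3.1 gives the first estimate.

For a complete window, $|\mathbf ET_i/m-\lambda|\ge(|u_i-x_\lambda|-h)/M$. Hoeffding's inequality then gives (3). Finally, $\mathbf 1_A(u)$ and $\mathbf 1_A(v)$ are independent when $|u-v|>2h$. Hence
$$\mathbf D\hat\mu_l\le4h\int_0^1\phi_l'(u)^2\,\mathbf D\mathbf 1_A(u)\,du=O(h/s).\qquad\square$$

Let $\|y\|$ be the distance from $y$ to the nearest integer. A polynomial is *integer-valued* if it maps $\mathbf Z$ into $\mathbf Z$.

**Lemma 3.3.** *Let $P$ be a real polynomial of degree less than $r$, and let $J$ be an interval of at least $r$ integers. At least one of the following holds:*

*(a) $\sum_{i\in J}\|P(i)\|^2\ge c|J|$;*

*(b) $P=N+\tilde P$, where $N$ and $\tilde P$ have degree less than $r$, $N$ is integer-valued, and $\max_J|\tilde P|\le2^{-r-1}$.*

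*Proof.* Call $i\in J$ good if $\|P(i)\|\le2^{-r-1}$, and bad otherwise. Consider a run $J'$ of at least $r$ consecutive good points, and subtract from each $P(i)$, $i\in J'$, its nearest integer. The $r$-th differences of the remainders are integers of modulus at most $1/2$, so they vanish. The remainders therefore agree on $J'$ with a polynomial $\tilde P$ of degree less than $r$. The difference $P-\tilde P$ is an integer at $r$ consecutive integers, hence it is integer-valued. If all points are good, this proves (b).

Otherwise every maximal good run $J'$ is adjacent to a bad point $i'$. If $|J'|\ge r$, then
$$\sum_{J'}\|P(i)\|^2=\sum_{J'}\tilde P(i)^2\ge c|J'|\tilde P(i')^2\ge c|J'|\,4^{-r-1}.$$
The first inequality is an equivalence of norms on polynomials of degree less than $r$. Its constant is uniform in $|J'|$, by convergence of Riemann sums. Shorter runs are charged to an adjacent bad point, which contributes at least $4^{-r-1}$ and is charged at most twice. Summing gives (a). □

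## 4. Main results

### 4.1. The moment estimator

Let $b$ be given by (1), and let $d$ be the odd number in $\{b-1,b\}$. Then $d\le r$. If $d=1$, we take $\hat x=\hat S_1$.

Suppose $d\ge3$. For a polynomial $p$ of degree less than $d$, identified with its vector of coefficients, put
$$\Gamma_m(p)=\big(\mathbf Ep(Z_m)^l\big)_{l=1}^d .$$
By Lemma 3.1, the coefficients of this polynomial map converge. At $p(z)=z$ the limiting Jacobian is $(l\,\mathbf EZ^{l-1+k})$, with $1\le l\le d$ and $0\le k<d$. This matrix is nonsingular. So there is a closed ball $\mathcal U$ centred at the polynomial $z$, with radius depending only on $d$, such that
$$|\Gamma_m(p)-\Gamma_m(p')|\ge c|p-p'|,\qquad p,p'\in\mathcal U. \tag{4}$$

Put
$$\hat\sigma^2=\hat S_2-\hat S_1^2,\qquad \hat\gamma_l=\hat L\Big(\Big(\frac{u-\hat S_1}{\hat\sigma}\Big)^l\Big),\quad 1\le l\le d .$$
Here $\hat\sigma^2\ge0$, because an initial interval minimizes $\hat S_2$ among sets of given length. Let $\hat p$ minimize $|\Gamma_m(p)-\hat\gamma|$ over $\mathcal U$, and define
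$$\hat x=\hat S_1+\hat\sigma\,\hat p(0). \tag{5}$$
If $\hat\sigma=0$, we take $\hat x=\hat S_1$. The estimator depends on the data only through $\hat S_1,\dots,\hat S_d$.

In this subsection, $g$ and $\hat\mu_l$ are as in Lemma 3.2 with $x=x_\lambda$.

**Lemma 4.1.** *Let $d\ge3$. For each $F\in\mathcal F_\beta$ there is a polynomial $p_F$ of degree less than $d$ whose coefficients differ from those of $Q'(\lambda)z$ by $O(s)$, and for which*
$$|p_F(0)|\le Cs^{b-1},\qquad |\mathbf Eg(Z_m)^l-\mathbf Ep_F(Z_m)^l|\le Cs^{b-1},\quad1\le l\le d .$$

*Proof.* The derivatives of $Q$ up to order $\beta$ are uniformly bounded. With $c_k=Q^{(k)}(\lambda)/k!$, Taylor's formula gives
$$g(z)=\sum_{k=1}^{b-1}c_ks^{k-1}z^k+O(s^{b-1}|z|^b).$$
If $b=d$, take this sum for $p_F$.

If $b=d+1$, let $\pi_d$ be the monic orthogonal polynomial of degree $d$ for the law of $Z_m$. By Lemma 3.1, its coefficients differ by $O(s)$ from those of the monic Hermite polynomial of degree $d$. Since $d$ is odd, $\pi_d(0)=O(s)$. Put
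$$p_F(z)=\sum_{k=1}^{d}c_ks^{k-1}z^k-c_ds^{d-1}\pi_d(z).$$
This polynomial has degree less than $d$, and $p_F(0)=O(s^d)$. Both $g$ and $p_F$ equal $c_1z+O(s(1+|z|)^C)$. Factoring $g^l-p_F^l$, we obtain
$$g(z)^l-p_F(z)^l=l\,c_1^{l-1}c_ds^{d-1}z^{l-1}\pi_d(z)+O\big(s^d(1+|z|)^C\big).$$
For $l\le d$, the first term has mean zero at $z=Z_m$ by orthogonality. □

**Theorem 4.1.** *If $m=o(n^{2/3})$, then $\hat x-x_\lambda=O_P(m^{-b/2}+m^{1/4}n^{-1/2})$.*

*Proof.* Here $w\to\infty$. Put $\varepsilon=s^{b-1}+w^{-1/2}$. We must show that $\hat x-x_\lambda=O_P(s\varepsilon)$.

If $d=1$, then $b=2$ and $\hat x-x_\lambda=s\hat\mu_1$. Since $\mathbf Eg(Z_m)=Q'(\lambda)\mathbf EZ_m+O(s)=O(s)$, Lemma 3.2 gives the claim.

Let $d\ge3$. By Lemmas 3.2 and 4.1,
$$\hat\mu_l=\mathbf Ep_F(Z_m)^l+O_P(\varepsilon),\qquad1\le l\le d .$$
In particular, $\hat\mu_1=o_P(1)$ and $\hat\sigma/s=(\hat\mu_2-\hat\mu_1^2)^{1/2}=Q'(\lambda)+o_P(1)$. Hence the polynomial $\tilde p=s(p_F-\hat\mu_1)/\hat\sigma$ lies in $\mathcal U$ with probability tending to one. The $l$-th coordinate of $\Gamma_m(\tilde p)-\hat\gamma$ equals
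$$\Big(\frac s{\hat\sigma}\Big)^l\sum_{k=1}^l\binom lk(-\hat\mu_1)^{l-k}\big(\mathbf Ep_F(Z_m)^k-\hat\mu_k\big)=O_P(\varepsilon).$$
The definition of $\hat p$ and (4) give $|\hat p-\tilde p|=O_P(\varepsilon)$. Finally,
$$\hat x-x_\lambda=\hat\sigma\big(\hat p(0)-\tilde p(0)\big)+sp_F(0)=O_P(s\varepsilon).\qquad\square$$

**Remark 4.1.** For $\lambda=1/2$, $\beta\ge4$ and $m=o(n^{2/3})$, the closed formula
$$\hat S_1-\frac{\hat S_3-3\hat S_1\hat S_2+2\hat S_1^3}{6(\hat S_2-\hat S_1^2)}$$
also has error $O_P(m^{-2}+m^{1/4}n^{-1/2})$. Indeed, $Z_m$ is then symmetric, and by (2) its even moments are normal up to $O(s^2)$. So $g(Z_m)$ has mean $c_2s+O(s^3)$, variance $c_1^2+O(s^2)$ and third central moment $6c_1^2c_2s+O(s^3)$. Lemma 3.2 now gives the claim.

### 4.2. Curves that the moments cannot distinguish

Matching the expectations of the moments is not enough for a lower bound. The moments live on a lattice, and an arbitrary $\Psi$ could exploit their residues. We therefore compare their laws in total variation.

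In this subsection $r$ is even, $m\le n^{2/5}$, and $F\in\mathcal F_\beta$ satisfies $|x_\lambda-\lambda|\le s$. Put
$$\mathrm e(y)=\exp(2\pi\sqrt{-1}\,y),\qquad J=\{i:|u_i-\lambda|\le s\}.$$
Then $|J|\asymp mw$ and $w/\sqrt m\ge cn^{1/5}$. Also, $F(u_k)=\lambda+O(s)$ for all $k$ within distance $3m$ of $J$.

**Lemma 4.2.** *Let $1\le\ell\le m/4$, and put*
$$I=\{a+1,\dots,a+2\ell-1\},\qquad B=\{a+q+1,\dots,a+q+2\ell\}.$$
*Suppose that $I\subset J$. Let $P(i)$ be real numbers which on $I$ have one sign and satisfy $t\le|P(i)|\le2t$ and $\sum_I|P(i)|\le1/2$. Put $\eta=\mathrm e(\sum P(i)\xi_i)$, the sum being over the windows that meet $B$. Put $\bar\eta=\mathbf E(\eta\mid W_k,\ k\notin B)$. Then*
$$\mathbf E|\eta-\bar\eta|^2\ge c\,(t\ell)^2\sqrt{\ell/m}.$$

*Proof.* Let $B_1$ be the first half of $B$. Exchange $W_k$ and $W_{k+\ell}$ for every $k\in B_1$, and mark the resulting quantities by a prime. Since $|F(u_{k+\ell})-F(u_k)|\le M\ell/n$, the law of $W'$ has density at most $\exp(C\ell^2/n)\le C$ with respect to the law of $W$. The exchange leaves $\bar\eta$ unchanged. Hence
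$$\mathbf E|\eta-\eta'|^2\le C\,\mathbf E|\eta-\bar\eta|^2. \tag{6}$$

The exchange affects only the windows $i\in I$, whose right ends cut $B$, and the windows $i\in I+m$, whose left ends cut $B$. Let $V_-$ be the sum of the responses strictly between the intervals $B-m$ and $B$. Let $V_+$ be the corresponding sum between $B$ and $B+m$. Each has $m-2\ell\ge m/2$ terms. We can write
$$T_i=V_-+U_i\quad(i\in I),\qquad T_i=V_++U_i\quad(i\in I+m),$$
and similarly for $T_i'$ with $U_i'$. Each $U_i$ and $U_i'$ is a sum of $2\ell$ responses from $B^*=(B-m)\cup B\cup(B+m)$. These responses, $V_-$ and $V_+$ are mutually independent.

Consider
$$\alpha=\sum_{i\in I}P(i)(U_i'-U_i)=\sum_{k\in B_1}(W_{k+\ell}-W_k)\sum_{i:\ k\le i+q<k+\ell}P(i).$$
The inner sums have modulus between $t\ell$ and $2t\ell$. Therefore $\mathbf D\alpha\asymp t^2\ell^3$ and $|\mathbf E\alpha|\le Ct\ell^3/n$, and $\mathbf E\alpha^4\le Ct^4\ell^6$. By the Paley–Zygmund inequality, $|\alpha|\ge ct\ell^{3/2}$ with probability at least $c$.

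The means of $U_i$ and $U_i'$ are $2\ell\lambda+O(\sqrt\ell)$. Apply Kolmogorov's maximal inequality to the partial sums within the three intervals of $B^*$. For a large constant $K$, it follows that with probability at least $c/2$ we have both $|\alpha|\ge ct\ell^{3/2}$ and
$$|U_i-2\ell\lambda|\le K\sqrt\ell,\quad|U_i'-2\ell\lambda|\le K\sqrt\ell\qquad\text{for all }i\in I\cup(I+m).$$
Fix responses in $B^*$ with these properties. For $v\in\mathbf Z$ define
$$X(v)=\sum_{i\in I}P(i)\big(\mathbf 1\{v+U_i\le j\}-\mathbf 1\{v+U_i'\le j\}\big).$$
Then $\sum_vX(v)=\alpha$, and $X(v)=0$ unless $|v-j+2\ell\lambda|\le K\sqrt\ell$. The Cauchy–Schwarz inequality gives $\sum_vX(v)^2\ge ct^2\ell^{5/2}$.

We have $\mathbf EV_\pm=j-2\ell\lambda+O(\sqrt m)$ and $\mathbf DV_\pm\asymp m$. By Theorem 3.2, $V_-$ takes each value in the support of $X$ with probability at least $c/\sqrt m$. Hence
$$\mathbf EX(V_-)^2\ge c(t\ell)^2\sqrt{\ell/m}.$$

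Independently, $V_+>j-2\ell\lambda+K\sqrt\ell$ with probability at least $c$. On this event $\xi_i=\xi_i'=0$ for all $i\in I+m$, so $\eta/\eta'=\mathrm e(X(V_-))$. Since $|X|\le1/2$, we get $|\eta-\eta'|\ge4|X(V_-)|$. Together with (6), this proves the lemma. □

**Lemma 4.3.** *For a real polynomial $P$ of degree less than $r$, let $\delta(P)=\min_N\max_J|P-N|$, where $N$ ranges over the integer-valued polynomials of degree less than $r$. Then*
$$\Big|\mathbf E\,\mathrm e\Big(\sum_{i=1}^nP(i)\xi_i\Big)\Big|\le\exp(-cn^{1/5})+\exp\big(-cwm^2\delta(P)^2\big).$$

*Proof.* Take several sets $B$ as in Lemma 4.2, with values of $a$ at least $3m$ apart. The corresponding variables $\eta$ depend on disjoint sets of responses. Conditioning on all responses outside the sets $B$, we obtain
$$\Big|\mathbf E\,\mathrm e\Big(\sum P(i)\xi_i\Big)\Big|\le\prod_B\mathbf E|\bar\eta|\le\exp\Big(-\frac12\sum_B\mathbf E|\eta-\bar\eta|^2\Big). \tag{7}$$
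Changing the numbers $P(i)$ by integers affects nothing here. We now apply Lemma 3.3.

In case (a), some residue class modulo $3m$ in $J$ has $\sum\|P(i)\|^2\ge cw$. Use Lemma 4.2 at each point $i$ of this class, with $\ell=1$ and $t=\|P(i)\|$. The sum in (7) is then at least $cw/\sqrt m\ge cn^{1/5}$.

In case (b), put $t_0=\max_J|\tilde P|$, so that $\delta(P)\le t_0\le1/8$. We may assume $t_0>0$. By Markov's inequality for polynomials, $J$ contains an interval of length $c|J|$ on which $\tilde P$ has one sign and $t_0/2\le|\tilde P|\le t_0$. Use Lemma 4.2 at $cw$ places in this interval, with
$$t=t_0/2,\qquad \ell=\lfloor\min(m/4,\,1/(4t_0))\rfloor .$$
If $m\le1/t_0$, the sum in (7) is at least $cwm^2t_0^2$. Otherwise $t\ell\ge c$, and the sum is at least $cw/\sqrt m$. □

Let $F_0(u)=Q_0(u)=u$. Subscripts $0$ and $1$ will indicate the curve.

**Lemma 4.4.** *There are curves $F_1=Q_1^{-1}\in\mathcal F_\beta$, depending on $m$, such that:*

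*(i) $|Q_1(\lambda)-\lambda|\asymp s^b$;*

*(ii) $\mathbf EQ_1(\Theta)^l=\mathbf E\Theta^l$ for $1\le l\le r$;*

*(iii) $F_1(\lambda+sz)=\lambda+sz+o(s)$ uniformly on bounded sets of $z$.*

*Proof.* Put $\kappa=s$ if $\beta\ge r$, and $\kappa=1$ otherwise. Let
$$p(z)=tz^r+\sum_{k<r}a_kz^k,\qquad g_1(z)=z+\chi(\kappa z)p(z).$$
Consider the equations
$$\mathbf Eg_1(Z_m)^l-\mathbf EZ_m^l=0,\qquad1\le l\le r .$$
Their left sides are polynomials in $(t,a)$ that vanish at the origin. By Lemma 3.1, their coefficients converge. The limiting linear part is $p\mapsto(l\int z^{l-1}p(z)\rho(z)\,dz)_{l=1}^r$, where $\rho=\varphi$ if $\kappa=s$ and $\rho=\chi\varphi$ if $\kappa=1$. It is invertible in $a$.

The implicit function theorem, applied uniformly in large $m$, gives a solution $a=O(t)$ for small $t$. As $t\to0$ and $m\to\infty$, the ratio $p/t$ tends to the monic orthogonal polynomial $\pi$ of degree $r$ for the weight $\rho$. Since $\rho$ and $r$ are even, $\pi$ is even. Its zeros are simple, so $\pi(0)\ne0$.

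Take $t=\epsilon s^{b-1}$ and $Q_1(\theta)=\lambda+sg_1((\theta-\lambda)/s)$. If $\kappa=s$, then $b=r$, and $Q_1(\theta)-\theta$ is $\chi(\theta-\lambda)$ times a polynomial with coefficients $O(\epsilon)$. If $\kappa=1$, then $b=\beta$, and the $k$-th derivative of $Q_1(\theta)-\theta$ is $O(\epsilon s^{\beta-k})$. In both cases this difference vanishes near $0$ and $1$ and has $C^\beta$ norm $O(\epsilon)$. So $F_1\in\mathcal F_\beta$ for a small fixed $\epsilon$.

Property (i) follows from $Q_1(\lambda)-\lambda=sp(0)$. Property (ii) follows from the equations, and (iii) from $t\to0$. □

**Lemma 4.5.** *The total variation distance between the laws of $(\hat S_1,\dots,\hat S_r)$ under $F_0$ and $F_1$ tends to zero.*

*Proof.* Use the notation of Lemma 3.2 with $x=\lambda$, and put $Y=\sqrt w(\hat\mu-\mathbf E_0\hat\mu)\in\mathbf R^r$. This is an invertible affine function of the moments. Up to a constant vector,
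$$Y=\sum_i\omega(i)\xi_i,\qquad \omega_l(i)=\sqrt w\,\big(\phi_l(u_i)-\phi_l(u_{i-1})\big).$$
With $z_i=(u_i-\lambda)/s$, we have
$$\omega_l(i)=\frac{lz_i^{l-1}+O\big((ns)^{-1}(1+|z_i|)^{l-1}\big)}{m\sqrt w}. \tag{8}$$

*Weak limit.* By Lemmas 3.2 and 4.4(ii), $\mathbf E_1Y=O(w^{-1/2})$.

Let $z_i\to z$ and $(i'-i)/m\to y$. By Lemma 4.4(iii) and the bivariate central limit theorem, under either curve $\operatorname{Cov}(\xi_i,\xi_{i'})$ tends to
$$\gamma(z,y)=\operatorname{Cov}\big(\mathbf 1\{G\le-z\},\mathbf 1\{G'\le-z\}\big).$$
Here $G,G'$ are jointly normal, with standard marginals and correlation $(1-|y|)_+$. The covariance of $\xi_i$ and $\xi_{i'}$ vanishes for $|i-i'|\ge m$, and (3) provides a dominating function. So under either curve the covariance matrix of $Y$ tends to
$$\Sigma_{kl}=kl\iint z^{k+l-2}\gamma(z,y)\,dy\,dz .$$
This matrix is positive definite, because $\gamma>0$ for $|y|<1$.

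Group the centred terms of any fixed linear combination of the coordinates of $Y$ into consecutive blocks of $m$ indices. The block sums are $1$-dependent. By (3) and (8), their third absolute moments add up to $O(w^{-1/2})$. Theorem 3.1 shows that $Y\to N(0,\Sigma)$ in distribution under both curves.

*Passage to total variation.* The coordinate $\omega_l(i)$ is a polynomial in $i$ of degree $l-1$, with leading coefficient $l\sqrt w/(ns)^l$. By Newton's interpolation formula, any $r$ consecutive vectors $\omega(i)$ form a basis of a lattice $\Lambda$ that contains every $\omega(i)$. Its covolume is
$$\det\Lambda=\prod_{l=1}^r\frac{l!\sqrt w}{(ns)^l}\ge n^{-C}.$$
Under both curves, $Y$ lies in the same translate of $\Lambda$. Taking the basis with $i\in J$, we see from (8) that its vectors have length $o(1)$. So a ball of fixed radius $K$ contains $O(1/\det\Lambda)$ points of this translate.

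For $\tau\in\mathbf R^r$ put $P_\tau(i)=\tau\cdot\omega(i)$. This identifies $\mathbf R^r$ with the polynomials of degree less than $r$, and the dual lattice $\Lambda^*$ with the integer-valued ones. By (8),
$$\max_J|P_\tau|\asymp\frac{|\tau|}{m\sqrt w}.$$
Let $\mathcal V$ be the Voronoi cell of $0$ in $\Lambda^*$; its volume is $1/\det\Lambda\le n^C$. For $\tau\in\mathcal V$ we have $\delta(P_\tau)\ge c|\tau|/(m\sqrt w)$. By Lemma 4.3, the functions $\psi_\nu(\tau)=\mathbf E_\nu\,\mathrm e(\tau\cdot Y)$, $\nu=0,1$, satisfy
$$|\psi_\nu(\tau)|\le\exp(-c|\tau|^2)+\exp(-cn^{1/5}),\qquad\tau\in\mathcal V .$$
They have the same pointwise limit, so $\int_{\mathcal V}|\psi_0-\psi_1|\,d\tau\to0$. Fourier inversion gives
$$\sup_y|\mathbf P_0(Y=y)-\mathbf P_1(Y=y)|=o(\det\Lambda).$$
Sum this over the ball of radius $K$, and then let $K\to\infty$ using tightness. □

### 4.3. The optimal rate

The next two lemmas concern the whole vector $\xi=(\xi_1,\dots,\xi_n)$. We no longer assume that $r$ is even or that $m\le n^{2/5}$.

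**Lemma 4.6.** *There are curves in $\mathcal F_\beta$ whose effective doses differ by $c(m+ns)^{-1/2}$, and for which the laws of $\xi$ are within total variation distance $1/4$.*

*Proof.* Consider $F_t(u)=u+t\chi(u-\lambda)$ for $0\le t\le s$. These curves belong to $\mathcal F_\beta$ and have $x_\lambda=\lambda-t$. We show that the Fisher information $I_t$ contained in $\xi$ is at most $C(m+ns)$.

Split $\{1,\dots,n\}$ into consecutive blocks $B$ of size $m$, the last possibly shorter. Let $\delta_B$ be the distance from $\lambda$ to the doses of $B$. For a large constant $K$, call $B$ *regular* if $\delta_B\ge K(h+s)$ and
$$\Big|\sum_{k\in I}(W_k-u_k)\Big|\le m\delta_B/4\qquad\text{for every interval }I\subset B .$$
This definition does not involve $t$. If $\delta_B\ge K(h+s)$, Hoeffding's maximal inequality gives
$$\mathbf P_t(B\text{ is irregular})\le2\exp(-c\delta_B^2/s^2)\le\tfrac12 .$$
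The remaining $O(1+w)$ blocks are always irregular.

Suppose a complete window $i$ meets only regular blocks, and let $\delta$ be the largest of their values $\delta_B$. Then $|T_i/m-u_i|\le\delta/2<|u_i-\lambda|$, so $\xi_i=\mathbf 1\{u_i<\lambda\}$. Call a block *disclosed* if it or one of its neighbours is irregular. It follows that $\xi$ is measurable with respect to the $\sigma$-field $\mathcal G$ generated by the regularity indicators and the responses in the disclosed blocks.

Let $\zeta_B$ be the score for $t$ from block $B$. Then $\mathbf E\zeta_B=0$ and $\mathbf E\zeta_B^4\le Cm^2$. Let $a_B$ be its conditional mean given the regularity indicator of $B$. The score of $\mathcal G$ is
$$\sum_Ba_B+\sum_B(\zeta_B-a_B)\mathbf 1\{B\text{ is disclosed}\}.$$
The blocks are independent, and they remain so given all the indicators. Hence all these terms are orthogonal.

For an always irregular block, $a_B=0$. For any other block, $\mathbf Ea_B^2\le2\,\mathbf E(\zeta_B^2;\,B\text{ is irregular})$. The Cauchy–Schwarz inequality now gives
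$$I_t\le Cm\sum_B\mathbf P_t(B\text{ is disclosed})^{1/2}\le Cm(1+w)=C(m+ns).$$
The total variation distance between the laws of $\xi$ at $0$ and at $\epsilon$ is at most $\frac12\int_0^\epsilon\sqrt{I_t}\,dt$. Take $\epsilon=c(m+ns)^{-1/2}$ with $c$ small; then $\epsilon\le s$. □

**Lemma 4.7.** *If $m\ge n^{4/5}$, there are curves in $\mathcal F_\beta$ whose effective doses differ by at least $cn^{-2/5}$, and for which the total variation distance between the laws of $\xi$ tends to zero.*

*Proof.* Let $\epsilon=c_0n^{-2/5}$, so that $\epsilon\le c_0h^2$. Compare $F_0(u)=u$ with
$$F_*(u)=u+\epsilon\Big(1-\frac{12(u-\lambda)^2}{h^2}\Big)\chi(u-\lambda).$$
For small $c_0$ we have $F_*\in\mathcal F_\beta$. Since $F_*(\lambda)=\lambda+\epsilon$, the effective doses differ by at least $\epsilon/M$.

Put $i_0=\lfloor n\lambda\rfloor$. The perturbation sums to $O(\epsilon)$ over window $i_0$, so $\mathbf ET_{i_0}=\lambda m+O(1)$ under both curves. Moreover, $\mathbf E(T_{i+1}-T_i)\ge h/M$. Put $\Delta=K\sqrt{(\log n)/m}$ with $K$ large, and note that $\Delta=o(h)$. By Hoeffding's inequality, with probability tending to one under both curves,
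$$\xi_i=\mathbf 1\{u_i<\lambda\}\qquad\text{whenever }|u_i-\lambda|>\Delta .$$

The other $\xi_i$ are functions of two independent objects. One is the sum $V$ of the responses common to all their windows. The other consists of the $O(n\Delta)$ remaining responses in those windows. On these windows $|F_*-F_0|\le C\epsilon$, and $F_0$ is bounded away from $0$ and $1$.

The Kullback–Leibler divergence for the remaining responses is $O(n\Delta\epsilon^2)=o(1)$. The two means of $V$ differ by $O(n\Delta\epsilon)=o(\sqrt m)$, and both variances are asymptotic to $m\lambda(1-\lambda)$. By Theorem 3.2, the total variation distance between the laws of $V$ tends to zero. □

We can now determine the rate.

**Theorem 4.2.** *Let Assumptions (P), (F), (H), (K) hold, and let $b=\min(\beta,2\lceil r/2\rceil)$.*

*(i) If $m=o(n^{2/3})$, then*
$$R_n(r,m)\asymp m^{-b/2}+m^{1/4}n^{-1/2}.$$

*(ii) If $m\ge n^{2/3}$, then $R_n(r,m)\ge cn^{-2/5}$.*

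*(iii) For every sequence $m$ satisfying (H),*
$$R_n(r,m)\ge c\,n^{-b/(2b+1)}.$$
*This order is attained by the estimator of Section 4.1 when $m\asymp n^{2/(2b+1)}$.*

*Proof.* The upper bounds follow from Theorem 4.1.

For the lower bounds, replace $r$ by $2\lceil r/2\rceil$. This leaves $b$ unchanged and cannot increase $R_n$. Suppose that two curves give laws of the moments within total variation distance $1/4$. Then any test between them has error probabilities adding up to at least $3/4$. Hence $R_n$ is at least half the distance between their effective doses. Passing to subsequences, we may treat each range of $m$ separately.

If $m\le n^{2/3}$, then $m\le Cns$, and Lemma 4.6 gives $R_n\ge cm^{1/4}n^{-1/2}$. If $m\le n^{2/5}$, Lemmas 4.4 and 4.5 also give $R_n\ge cm^{-b/2}$. If $m>n^{2/5}$, then $m^{-b/2}\le m^{-1}\le m^{1/4}n^{-1/2}$. So the lower bound in (i) holds for all $m\le n^{2/3}$.

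If $n^{2/3}\le m\le n^{4/5}$, Lemma 4.6 gives $R_n\ge cm^{-1/2}\ge cn^{-2/5}$. For larger $m$, Lemma 4.7 applies. This proves (ii).

The expression in (i) has minimal order $n^{-b/(2b+1)}$, reached at $m\asymp n^{2/(2b+1)}$. Since $b\ge2$, we have $n^{-2/5}\ge n^{-b/(2b+1)}$. This proves (iii). □

**Corollary 4.1.** *Under Assumptions (P), (F), (H), (K), the rate $n^{-\beta/(2\beta+1)}$ can be attained by a function of $\hat S_1,\dots,\hat S_r$, for some choice of $m$, if and only if*
$$r\ge2\lceil\beta/2\rceil-1 .$$

*Proof.* This inequality is equivalent to $b=\beta$. □
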